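# Optimal active sampling for convex output identification

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many active samples are needed to find an example of each of $m\ge3$ output values, when the input is uniform on $[0,1]^d$ and each value occupies a convex set of volume at least $\epsilon$. We prove: (1) For fixed $d$ and $\epsilon$ below an inverse polynomial in $m$, the complexity is $\Theta(m\log(1/\epsilon))$ if $d\le2$, and $\Theta(m^2\log(1/\epsilon)+m^{\lceil d/2\rceil})$ if $d\ge3$. (2) In the same range, multiclass linear functions have complexity $\Theta(m\log(1/\epsilon)+m^{\lceil d/2\rceil})$. (3) For every $d\ge3$, once $\epsilon$ is small enough in terms of $m$ and $d$, the two complexities are within absolute constant factors of $(m^2+dm)\log(1/\epsilon)$ and $dm\log(1/\epsilon)$. The algorithm also learns the partition up to volume $\epsilon$, and the lower bounds also hold for membership queries.

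**Keywords** Active sampling · Output identification · Convex partitions · Membership queries · Upper bound theorem

## 1 Introduction

A system under test may have many behaviors, some of them very rare, and a tester wants an input that triggers each one. Fine and Mansour (2007) formalized this as *output identification*. An unknown function takes $m$ values, each with probability at least $\epsilon$. The algorithm may draw labeled examples from any region it chooses, and must see every value. Blind sampling may need about $1/\epsilon$ examples, and the question is how much the structure of the function can save.

In all of their efficiently identifiable partitions (intervals, boxes, triangles and cells of line arrangements), each output value occupies a convex set. They showed that convexity alone does not suffice under arbitrary distributions. Under the uniform distribution on the square, they obtained $O(m\log^2(1/\epsilon))$ samples for triangles and $O(m^2\log^2(1/\epsilon))$ for line arrangements, and did not analyze higher dimensions.

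We treat all convex partitions of the cube under the uniform distribution, in every dimension. Cells may be arbitrarily thin and need not meet face to face. We also treat multiclass linear functions, which output the index of the largest of $m$ affine functions. The following bounds are tight for $m\ge3$.

| Range | Convex partitions | Multiclass linear |
|---|---|---|
| $d\le2$, $\epsilon\le m^{-c_d}$ | $m\log\frac1\epsilon$ | $m\log\frac1\epsilon$ |
| fixed $d\ge3$, $\epsilon\le m^{-c_d}$ | $m^2\log\frac1\epsilon+m^{\lceil d/2\rceil}$ | $m\log\frac1\epsilon+m^{\lceil d/2\rceil}$ |
| all $d\ge3$, $\epsilon\le\epsilon_0(m,d)$ | $(m^2+dm)\log\frac1\epsilon$ | $dm\log\frac1\epsilon$ |

In the first two rows the constants depend on $d$, and the upper bounds hold for every $\epsilon\le1/m$. In the last row the constants are absolute. We count samples only, and make no claim about running time.

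Thus a single logarithm suffices in every dimension, and the term exponential in $d$ is added to it rather than multiplied by it. In the plane, general convex partitions are no harder than linear ones. In each fixed dimension from three on, they are harder by a factor of order $m$ as $\epsilon\to0$.

The upper bounds have three ingredients. The first is an algorithm that pays one sample per vertex and $O(d)$ per facet, plus the logarithm of a covering number (Sect. 3). The second is an upper bound theorem for the vertices of an arbitrary convex partition (Sect. 4). The third bounds the covering number using $O(m^2+dm)$ parameters, although the separating hyperplanes may have about $dm^2$ coefficients (Sect. 5). The lower bounds are in Sect. 6.

The closest earlier work concerns learning with membership queries. Goldberg and Marmolejo-Cossío (2018) learn convex partitions in fixed dimension by a recursive binary search. Their bound is a polynomial in $m$ and $\log(1/\epsilon)$ whose degree grows with $d$. Multiclass linear functions arise as best responses in games (Letchford et al. 2009; Peng et al. 2019). For fixed $d$ and $b$-bit payoffs, Bacchiocchi et al. (2024) recover the best-response regions with $\tilde O(m^2b+m^{d+3})$ queries of bounded precision. With real-valued queries we obtain $O(mb+m^{\lceil d/2\rceil})$ for $b\ge\log m$. Black et al. (2026) give tight bounds for a different task, labeling a finite pool by axis-aligned boxes.

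Several steps of our algorithm are borrowed. Testing the vertices of an outer approximation goes back to the probing of polytopes (Dobkin et al. 1986), and Bacchiocchi et al. also move the test point toward the interior. Estimating a normal by finite differences at a random point is used by Lee et al. (2018). Our voting rule is the halving algorithm (Littlestone 1988).

## 2 The model

Let $\mathcal X=[0,1]^d$. The class $\mathcal F_{\rm cvx}$ consists of all $f:\mathcal X\to\{1,\dots,m\}$ for which every $f^{-1}(i)$ is convex. Its subclass $\mathcal F_{\rm lin}$ consists of the functions that return the least $i$ maximizing $a_i(x)$, for some affine $a_1,\dots,a_m$.

Given a set $Y\subset\mathcal X$ of positive volume, the *induced distribution example oracle* returns a uniform point $x\in Y$ together with $f(x)$. We write $Q(\mathcal F,\epsilon)$ for the optimal expected number of calls until all $m$ values have been returned. This is taken in the worst case over those $f\in\mathcal F$ for which every value has volume at least $\epsilon$. Algorithms may be randomized.

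If $f^{-1}(i)$ has nonempty interior, its closure $C_i$ is a *cell*. The cells cover $\mathcal X$ and have disjoint interiors. An intersection $C_i\cap C_j$ of dimension $d-1$ is a *wall*. It determines, up to a positive factor, a nonzero affine function $h_{ij}=-h_{ji}$ that vanishes on the wall and is nonnegative on $C_i$. We have

$$C_i=\{x\in\mathcal X:\ h_{ij}(x)\ge0\text{ for every wall }C_i\cap C_j\}.\tag{1}$$

Indeed, if the right side were larger, a generic segment in its interior would leave $C_i$ through a wall, which is impossible.

Each cell is therefore a polytope with at most $m+2d$ facets and $(m+2d)^d$ vertices. Let $F=F(f)$ and $V=V(f)$ be the numbers of facets and vertices, summed over the cells.

A point of $\mathbb R^d$ is *$\delta$-clear* if it has distance at least $\delta$ from every hyperplane spanned by a wall or by a facet of $\mathcal X$. A *$\delta$-expert* for $f$ is a map $e$ on $\mathcal X$ such that, for all $\delta$-clear $x,x'\in\mathcal X$, we have $e(x)=e(x')$ exactly when $f(x)=f(x')$. Let $N(\mathcal F,\delta)$ be the least size of a set of maps that contains a $\delta$-expert for every $f\in\mathcal F$.

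## 3 An algorithm for convex outputs

Fix $\mathcal F\subset\mathcal F_{\rm cvx}$, $m\ge2$ and $0<\epsilon\le1/2$. In this section we do not assume that the cells have large volume. Let $M$ be the least power of two above $100m(m+2d)^{d+1}/\epsilon$. Then $\log M=O(L)$, where

$$L=\log(1/\epsilon)+d\log(md).$$

We use the following scales, which we have not tried to optimize:

$$r=M^{-10},\quad\rho=M^{-20},\quad\lambda=M^{-30},\quad\tau=M^{-60},\quad\kappa=M^{-69},$$
$$\eta=M^{-80},\quad\nu=M^{-90},\quad\beta=M^{-160},\quad\delta=M^{-280}.$$

### 3.1 Generic probing algorithm

To *probe* $x\in\mathcal X$ is to call the oracle on the part of $\mathcal X$ within distance $\delta/2$ of $x$. If $x$ is $\delta$-clear, this reveals $f(x)$. Points outside $\mathcal X$ are known to lie in no cell.

The algorithm handles the cells one at a time. For each it builds a polytope $K_i\subset C_i$ whose $\rho$-neighborhood contains $C_i$. Let $U$ be the part of $\mathcal X$ outside the neighborhoods built so far. If $\operatorname{vol}U<\epsilon/2$, the algorithm stops. Otherwise it draws a uniform *seed* $o\in U$, probes it, and handles the cell $C$ containing it.

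**Handling one cell** Translate $o$ to the origin. If $o$ is $r$-clear, then $C=\{x:g\cdot x\le1\text{ for }g\in G\}$, with one vector $g$ per facet and $|g|\le1/r$. Put $\gamma(x)=\max_{g\in G}g\cdot x$.

We keep a set $S$ of points, initially $\{0\}$, and a set $\hat G$ of estimated facet vectors, initially empty. Let

$$P=\{x\in\mathcal X:\ \hat g\cdot x\le1+\kappa\text{ for all }\hat g\in\hat G\}.$$

If $P$ lies within distance $\rho$ of $\operatorname{conv}S$, we output $\operatorname{conv}S$. Otherwise we perform the following *round* and test again.

1. Choose a unit vector $u_0$ with $\max_Pu_0\cdot x>\max_Su_0\cdot x+\rho$. Obtain $u$ by adding a uniform vector from $[-\rho/(8d),\rho/(8d)]^d$.
2. Let $v$ maximize $u\cdot x$ over $P$. Probe $y=(1-\tau)v+\zeta$, where $\zeta$ is uniform in $[-\eta,\eta]^d$.
3. If $y\in C$, add it to $S$.
4. Otherwise, for each $x\in\{y,y+\nu e_1,\dots,y+\nu e_d\}$, find $\hat\gamma(x)$ with $\hat\gamma(x)<\gamma(x)\le\hat\gamma(x)+\beta$. Add to $\hat G$ the vector with coordinates $(\hat\gamma(y+\nu e_k)-\hat\gamma(y))/\nu$.

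**Searching along a ray** In step 4 we have $1/2<\gamma(x)\le M^{11}$, and $x/c\in C$ exactly when $c\ge\gamma(x)$. Let $\Gamma$ be the set of multiples of $\beta$ in $[1/2,M^{11}]$. We need consecutive $c,c+\beta\in\Gamma$ with $x/c\notin C$ and $x/(c+\beta)\in C$. *Bisection* finds them with $O(L)$ probes.

Alternatively we can use *voting*. Keep one pool of experts for the whole run, starting with $N(\mathcal F,\delta)$ of them. An expert $e$ predicts that $z\in C$ when $z\in\mathcal X$ and $e(z)=e(o)$. Label each $c\in\Gamma$ by the majority prediction for $x/c$, except at the two ends, where the answer is known.

Some consecutive pair is labeled "outside, inside". Probe these two points. If both labels are right, the search ends. Otherwise discard the experts that erred, and repeat.

### 3.2 Analysis

Call a run *good* if the following hold throughout.

- (a) Every seed is $r$-clear.
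- (b) In every round, $|u\cdot(w-w')|\ge\lambda|w-w'|$ for all vertices $w,w'$ of $C$.
- (c) In every round, $y$ has distance more than $\nu$ from $(g-g')^\perp$ for all distinct $g,g'\in G$.
- (d) In every round, all points $y/c$ and $(y+\nu e_k)/c$ with $c\in\Gamma$ are $\delta$-clear.

Since $1\in\Gamma$, every probe in a good run returns the correct label.

**Lemma 1** *In a good run, $C\subset P$ at all times. Step 3 is executed at most once per vertex of $C$, and step 4 at most once per facet.*

*Proof* We show by induction that the vectors in $\hat G$ are within $\ell_1$ distance $\kappa$ of distinct vectors in $G$. Since the translated cube lies in $[-1,1]^d$, this gives $C\subset P$.

Suppose $y\notin C$, and let $g$ attain $\gamma(y)>1$. By (c), it also attains each $\gamma(y+\nu e_k)$. The new estimate is therefore within $\ell_1$ distance $d\beta/\nu\le\kappa$ of $g$. Any previously estimated $g'$ has $g'\cdot v\le1+2\kappa$, so

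$$g'\cdot y\le(1-\tau)(1+2\kappa)+\sqrt d\,\eta/r\le1-\tau+3\kappa<1.$$

Hence $g$ is new.

Now suppose $y\in C$. We have $|y-v|\le M\tau/2$ and $|u|\le2$. Let $w$ be the vertex of $C$ maximizing $u$, and write $y=\sum t_jw_j$ as a convex combination of vertices. By (b) and $C\subset P$,

$$\lambda|w-y|\le\sum_jt_j\,u\cdot(w-w_j)=u\cdot(w-y)\le u\cdot(v-y)\le M\tau.$$

Thus $y$ is within $\rho/4$ of a vertex. On the cube, the linear functions given by $u$ and $u_0$ differ by at most $\rho/8$, so $u_0\cdot v>\max_Su_0\cdot x+3\rho/4$. It follows that $y$ is more than $\rho/2$ away from every earlier point of $S$. Different executions of step 3 therefore correspond to different vertices. □

A run that stays good uses at most $m$ seeds and $V+F<M$ rounds. We next bound the probability of a first violation within these limits.

A uniform point in a cube of side $a$ is within distance $b$ of a given hyperplane with probability at most $2\sqrt d\,b/a\le Mb/a$. Clearness involves at most $M$ hyperplanes, and each of (b) and (c) involves at most $M^2$ per round. Union bounds give the following failure probabilities.

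- For (a), at most $M^4r$, since $\operatorname{vol}U\ge\epsilon/2$.
- For (b), at most $M^{25}\lambda$, since $u$ is uniform in a cube of side at least $M^{-21}$.
- For (c), at most $M^4\nu/\eta$.
- For (d), at most $M^{266}\delta$, since each round involves at most $M^{172}$ points, each uniform in a cube of side at least $M^{-91}$.

The total is less than $\epsilon$.

In a good run the correct expert is never discarded, and each wrong majority at least halves the pool. There are at most $(d+1)F$ searches, so together they use at most $2(d+1)F+2\log_2N(\mathcal F,\delta)$ probes.

Finally, a convex subset of $\mathcal X$ has surface area at most $2d$. Passing from $K_i$ to its $\rho$-neighborhood therefore adds volume at most $2d\rho$ inside $\mathcal X$. The $K_i$ miss volume less than $\epsilon/2+2dm\rho<\epsilon$. We have proved the following.

**Theorem 1** *For every $f\in\mathcal F$, with probability at least $1-\epsilon$, the probing algorithm outputs polytopes $K_i\subset C_i$ that miss volume less than $\epsilon$, and it samples every value of volume at least $\epsilon$. On this event it makes $O(V+dF+\log N(\mathcal F,\delta))$ calls with voting, or $O(V+dFL)$ calls with bisection. The constants are absolute.*

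To bound $Q$, abandon any run that exceeds the worst-case budget or cannot continue, and restart until all values have appeared. The expected number of runs is at most two.

## 4 Counting vertices

Fix $d$. By the upper bound theorem (McMullen 1970), each cell has $O(m^{\lfloor d/2\rfloor})$ vertices. For odd $d$ this gives $V=O(m^{\lceil d/2\rceil})$. For even $d$ it is too weak by a factor of $m$. For the rest of this section let $d=2k$.

**Review from polytope theory and algebra** We use Helly's theorem, the nerve theorem, and the following two results.

- A polytope of dimension $2k$ has at least as many $k$-faces as vertices (Hinman 2023).
- Let $R$ be the Stanley–Reisner ring over $\mathbb R$ of a simplicial complex $\mathcal N$ on $n$ vertices. If $a\in\mathbb Z_{\ge0}^n$ has support $J\in\mathcal N$, then the local cohomology satisfies $H^i_{\mathfrak m}(R)_{-a}\cong\tilde H^{i-|J|-1}(\operatorname{lk}J)$. All other multigraded pieces vanish, and the depth of $R$ is the least $i$ with $H^i_{\mathfrak m}(R)\ne0$. The isomorphism is Hochster's formula (see Bruns and Herzog 1993, Sects. 3.5 and 5.3).

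**The cell complex** Regard $\mathcal X$ as a facet of a $(d+1)$-cube centered at the origin. The cones over the cells and over the other facets are $n\le m+2d+1$ pointed polyhedral cones that tile $\mathbb R^{d+1}$. Let $B_1,\dots,B_n$ be their intersections with the unit sphere $S^d$.

Put $B_J=\bigcap_{j\in J}B_j$, and call $I(x)=\{j:x\in B_j\}$ the *index set* of $x$. The resulting decomposition is that of León and Ziegler (2015). We prove the properties we need.

**Lemma 2** *If $J$ is an index set, then $\{x:I(x)=J\}$ is the relative interior of $B_J$, and $|J|+\dim B_J\ge d+1$.*

*Proof* First, whenever full-dimensional closed convex cones $T_j$ tile a vector space, their intersection is a subspace. To see this, let $u$ lie in all of them, let $z$ be interior to $T_i$, and let $t>0$. If $z-tu\in T_j$, then $z\in T_j$, so $j=i$. Letting $t\to\infty$ gives $-u\in T_i$.

Applied to the tangent cones at a point $x$ with $I(x)=J$, this shows that $x$ is relatively interior to $B_J$.

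Conversely, let $y$ be relatively interior. Write $y=(1-t)x+tz$ with $0\le t<1$ and $z$ in the cone over $B_J$. The cones indexed by $J$ all contain $z$, and they cover a neighborhood of $x$. By convexity they cover a neighborhood of $y$, so $I(y)=J$.

The sets $B_{I(x)}$ are thus the closed cells of a regular cell decomposition of $S^d$. In such a complex, $B_J$ is joined to a $d$-cell containing it by a chain whose dimension rises by one at each step. The index sets strictly shrink along the chain, which proves the inequality. □

The next proof adapts the method of Stanley (1975) to the nerve, which need not be a triangulated sphere.

**Lemma 3** *At most $(d+2)n^k$ index sets have $|J|=k+1$ and $\dim B_J=k$.*

*Proof* Let $\mathcal N$ be the nerve of the $B_j$. It is homotopy equivalent to $S^d$. For nonempty $J\in\mathcal N$, the nerve theorem shows that $\operatorname{lk}J$ is homotopy equivalent to $\{x\in B_J:I(x)\ne J\}$. This is a sphere of dimension $\dim B_J-1$ if $J$ is an index set, and is contractible otherwise.

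By Hochster's formula and Lemma 2, $R$ has depth $d+1$. Put $H=H^{d+1}_{\mathfrak m}(R)$, graded by total degree. Each set being counted contributes one dimension to $H_{-k-1}$. Also $\dim H_{-k}\le n^k$, since each multidegree contributes at most one dimension.

Choose a regular sequence of linear forms $\theta_1,\dots,\theta_{d+1}$. The exact sequence

$$0\to R(-1)\to R\to R/\theta_1R\to0$$

identifies $H^d_{\mathfrak m}(R/\theta_1R)_t$ with the kernel of $\theta_1$ on $H_{t-1}$. Iterating, the common kernel of all the $\theta_i$ on $H_{-k-1}$ is isomorphic to

$$H^0_{\mathfrak m}\big(R/(\theta_1,\dots,\theta_{d+1})\big)_k.$$

This is a subspace of a quotient of $R_k$, so its dimension is at most $n^k$. Hence $\dim H_{-k-1}\le n^k+(d+1)\dim H_{-k}\le(d+2)n^k$. □

**Lemma 4** *Let full-dimensional polyhedral cones $T_0,\dots,T_q$ tile $\mathbb R^k$, with $T_0$ pointed. If $q\ne k$, then $T_0$ and at most $k-1$ other cones have intersection $\{0\}$.*

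*Proof* For $k=1$ we always have $q=1$, so let $k\ge2$. Let $A$ be a $(k-1)$-polytope forming a cross-section of $T_0$, and put $A_j=A\cap T_j$ for $j\ge1$. Each $A_j$ lies in a facet of $A$. Suppose that any $k-1$ or fewer of them intersect. We show that $q=k$.

The intersection of all the $A_j$ is empty, because $\bigcap T_j$ is a subspace of a pointed cone. By Helly's theorem some $k$ of them, say $A_1,\dots,A_k$, have empty intersection. Their union is homotopy equivalent to $S^{k-2}$, so it is all of $\partial A$. Thus $A$ is a simplex and these sets are its facets.

Suppose there is another set $A_l$, lying in $A_1$, say. It meets every edge of $A$, since an edge is an intersection of $k-2$ facets. Hence it contains every vertex of $A_1$. Then $T_l$ and $T_1$ contain the same facet of $T_0$, and their interiors overlap, a contradiction. □

**Theorem 2** *For every fixed $d$, every $f\in\mathcal F_{\rm cvx}$ has $V(f)=O(m^{\lceil d/2\rceil})$.*

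*Proof* It remains to treat $d=2k$, where by Hinman's theorem it suffices to count $k$-faces. Let $E$ be a $k$-face of $B_i$. For $x$ relatively interior to $E$, Lemma 2 gives $B_{I(x)}\subset E$. Choose such an $x$ with $\dim B_{I(x)}=k$.

Modulo the linear span of $E$, the tangent cones at $x$ tile $\mathbb R^k$, and the cone of $i$ is pointed. By Lemma 4 there are two possibilities. Either $J=I(x)$ is counted by Lemma 3, or some $J\ni i$ with $|J|\le k$ makes $B_J$ a $k$-dimensional subset of $E$.

In both cases $E$ is the smallest face of $B_i$ containing $B_J$. There are $O(n^k)$ such pairs $(i,J)$. □

## 5 Counting experts

### 5.1 Polynomial descriptions

Say that affine functions $h_{ij}=-h_{ji}$ *describe* $f$ if, for any two cells, $h_{ij}\ge0$ on $C_i$, with $h_{ij}\ne0$ whenever the two cells share a wall.

We use Warren's bound in the following form: $n\ge1$ polynomials of degree at most $\Delta\ge1$ in $p$ variables have at most $(8e\Delta n)^p$ sign patterns, zeros included (Warren 1968; Alon 1995).

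**Lemma 5** *Suppose every $f\in\mathcal F$ is described by a value of one of $T$ polynomial maps, each of degree at most $\Delta$ in $p$ variables. Then, for $\delta\le1/2$,*

$$\log N(\mathcal F,\delta)=O\big(m+\log T+p\log(\Delta md/\delta)\big).$$

*Proof* Scale each nonzero $h=h_{ij}$, $i<j$, so that its largest coefficient has absolute value one. Round the coefficients down to multiples of $1/R$, where $R=\lceil8d^2/\delta\rceil$. This changes $h$ by at most $\delta/(4d)$ on $\mathcal X$.

If $h$ has no zero in the open $\delta$-ball about $x\in\mathcal X$, then $|h(x)|\ge\delta/(2d)$. This is immediate when $|\nabla h|\ge1/(2d)$. Otherwise the constant coefficient is $\pm1$, and $|h(x)|\ge1/2$.

Now let $x\in C_i$ be $\delta$-clear. It satisfies all the rounded inequalities of cell $i$. By (1), it violates a rounded inequality of every other cell. The rounded functions, together with the set of values that have cells, therefore give an expert.

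The rounding of a coefficient vector $(c_0,\dots,c_d)$ is determined by the signs of $Rc_k-qc_l$, for $0\le k,l\le d$ and integers $|q|\le R$. Apply Warren's bound to these $O(m^2d^2R)$ polynomials. □

For $\mathcal F_{\rm lin}$ we take $h_{ij}=a_i-a_j$, and obtain

$$\log N(\mathcal F_{\rm lin},\delta)=O(dm\log(md/\delta)).\tag{2}$$

### 5.2 General convex partitions

Let $W$ be the set of walls of $f$, and fix a function $h_w$ for each. A *short relation* is a linear dependence $\sum c_wh_w=0$ with at most three nonzero coefficients. Let $\Lambda$ be the space of all $s\in\mathbb R^W$ such that $\sum c_ws_w=0$ for every short relation.

**Lemma 6** $\dim\Lambda\le m$.

The proof, given in the appendix, shows that a nonzero $s\in\Lambda$ cannot displace the walls while preserving all cell masses to first order. We use it to parametrize the walls.

For an affine function $h$ with coefficients $c_0,\dots,c_d$, put

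$$\pi_1(h)=\sum c_k\alpha^k,\qquad\pi_2(h)=\sum c_k\alpha^{2k},$$

as in Gabizon and Raz (2008). Any two-dimensional space of polynomials has a basis $p,q$ of different degrees, and then $p(\alpha)q(\alpha^2)-q(\alpha)p(\alpha^2)$ is a nonzero polynomial. In our case its degree is at most $3d$.

Hence some integer $2\le\alpha\le4dm^4$ has two properties: every $\pi_1(h_w)$ is nonzero, and $(\pi_1,\pi_2)$ is injective on the span of any two $h_w$. Use $(\pi_1,\pi_2,c_2,\dots,c_d)$ as coordinates. Rescale by positive factors so that $\pi_1(h_w)=\pm1$, and put $b_w=\pi_2(h_w)$.

The coefficients of a minimal short relation can now be taken to be $\pm1$ if it has two terms, and $2\times2$ minors of the vectors $(\pm1,b_w)$ if it has three. In either case they are affine in $b$. Choose such relations to form a basis of $\Lambda^\perp$, and choose a nonzero maximal minor $D(b)$ of their matrix.

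By Cramer's rule, for $s\in\Lambda$, each $D(b)s_w$ is a linear combination of the at most $m$ coordinates outside this minor. Its coefficients are polynomials in $b$ of degree at most $|W|$. For each $2\le k\le d$, the $k$-th coefficients of the $h_w$ form a vector in $\Lambda$.

It follows that the functions $D(b)^2h_w$ are given by a polynomial map of degree at most $2|W|+1\le m^2$ in at most $m^2+dm$ variables. With $h_{ij}=0$ for all other pairs, they describe $f$. The map depends only on $W$, $\alpha$, the signs, the supports of the chosen relations, and the chosen minor. There are $d\,m^{O(m^2)}$ possibilities, so Lemma 5 gives

$$\log N(\mathcal F_{\rm cvx},\delta)=O((m^2+dm)\log(md/\delta)).\tag{3}$$

### 5.3 Upper bounds

Let $V^*$ and $F^*$ be the maxima of $V$ and $F$ over $\mathcal F_{\rm cvx}$. Theorem 1, together with (2) and (3), gives the following.

**Theorem 3** *For all $d\ge1$, $m\ge2$ and $\epsilon\le1/m$, with absolute constants,*

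$$Q(\mathcal F_{\rm cvx},\epsilon)=O\big(\min\{m^2+dm,\ dF^*\}\,L+dF^*+V^*\big),$$
$$Q(\mathcal F_{\rm lin},\epsilon)=O\big(dmL+dF^*+V^*\big).$$

For fixed $d$ we have $L=O(\log(1/\epsilon))$, $F^*=O(m^2)$ and $V^*=O(m^{\lceil d/2\rceil})$. For $d\le2$ we also have $F^*=V^*=O(m)$. This gives the upper bounds in the first two rows of the table. For the last row, take $\epsilon$ so small that the terms independent of $\epsilon$ are absorbed.

**Triangles and lines** For partitions of the square into triangles we get $O(m\log(1/\epsilon))$ samples. For the cells of $k$ lines, the sign vectors of the rounded lines serve as experts, which gives $O(k\log(1/\epsilon)+m)$. These improve Theorems 6 and 7 of Fine and Mansour (2007).

**Other distributions** The algorithm calls the oracle only on small balls, and uses only the returned labels. It therefore works under any unknown distribution with full support and density at most $B$, once $\epsilon$ is replaced by $\epsilon/B$.

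**Partitions of a simplex** Fix $d$. A convex partition of $\{x\ge0:\sum x_k\le1\}$ extends to the cube by one more cell. If the uncovered volume is below $(\epsilon/2)^d/d!$, then every point of the simplex is within $\epsilon$ of a labeled point of the simplex. This is the goal set by Goldberg and Marmolejo-Cossío (2018). With probability at least $1/2$, we reach it with $O(m^2\log(m/\epsilon)+m^{\lceil d/2\rceil})$ membership queries.

Suppose further that the partition of the simplex is defined by distinct affine functions with $b$-bit rational coefficients, where $b\ge\log m$. The extra cell needs only one fixed hyperplane, so (2) still holds. Two different full-dimensional polytopes defined by $O(b)$-bit inequalities have a symmetric difference of volume at least $2^{-O(b)}$, since it contains the interior of a simplex with $O(b)$-bit vertices. Accuracy $2^{-O(b)}$ therefore determines all cells exactly. With probability at least $1/2$, this takes $O(mb+m^{\lceil d/2\rceil})$ queries.

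## 6 Lower bounds

Each of our three examples hides the last output value at one of many *sites*. A small region hidden in this way also underlies the lower bound of Peng et al. (2019). In two of the examples, each site must in addition be located accurately.

**Lemma 7** *For $\theta\in\{0,\dots,R-1\}^n$, let $f_\theta$ take values in $\{1,\dots,m-1\}$. For each site $1\le s\le n$, suppose that changing $f_\theta$ to $m$ on a set $H_{\theta,s}$ gives a function in $\mathcal F$ whose values all have volume at least $\epsilon$. Assume:*

1. *At each point, $f_\theta$ takes at most two values as $\theta$ varies.*
2. *The sets $\bigcup_\theta H_{\theta,s}$ are disjoint for different $s$.*
3. *If $\theta\ne\theta'$, then some $s$ has $\theta_s\ne\theta'_s$ and $H_{\theta,s}\cap H_{\theta',s}=\emptyset$.*

*Then $Q(\mathcal F,\epsilon)=\Omega(n\log(2R))$, even with membership queries.*

*Proof* An oracle call can be simulated by drawing the point and querying its label, so we consider membership queries. Stop an algorithm after twice its worst-case expected cost, and let $q$ be this budget rounded down. By Markov's inequality and averaging, we can fix its randomness so that it succeeds on at least half of the pairs $(\theta,s)$.

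Run it on $f_\theta$, and call site $s$ *hit* if it queries a point of $H_{\theta,s}$. Until that happens, the run agrees with the run on the target $(\theta,s)$. On average, therefore, at least $n/2$ sites are hit. Condition 2 gives $q\ge n/2$.

Moreover, at least $n/4$ sites are hit for at least a third of the vectors $\theta$. Encode such a vector by the answers received, the times at which hits occur, and its coordinates at the sites not hit. The first two items determine the hit sites, by condition 2. The encoding is injective, by condition 3. Condition 1 now gives

$$R^n/3\le4^qR^{3n/4}.$$

Hence $q\ge(n/8)\log_2R-1$. The two bounds on $q$ prove the lemma. □

We describe the examples on boxes. Rescaling to the cube preserves both classes and all relative volumes. Unused coordinates are ignored.

*Example 1 (tilted slabs)* Let $m\ge3$, and use coordinates $(p,z)\in[0,1]^{d-1}\times[0,m-1]$. Put $p_0=0$, $p_k=e_k$ for $1\le k<d$, and $\eta=1/(8dR)$. The sites are the pairs $(i,k)$ with $1\le i\le m-2$ and $0\le k<d$.

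Let $\ell_i$ be affine with $\ell_i(p_k)=i+\eta\theta_{ik}$, so that $|\ell_i-i|\le1/8$ on the cube. The functions $a_j=\sum_{i\le j}(z-\ell_i(p))$, for $0\le j\le m-2$, define a partition $f_\theta$ into slabs. At site $(i,k)$, add the function

$$\tfrac12(a_{i-1}+a_i)+\tfrac\eta2\big(\tfrac13-\|p-p_k\|_1\big),$$

which is affine on the box. It exceeds all the others exactly on

$$H_{\theta,(i,k)}=\big\{|z-\ell_i(p)|<\eta\big(\tfrac13-\|p-p_k\|_1\big)\big\}.$$

**Claim** *There is $b_d>0$ such that $Q(\mathcal F_{\rm lin},\epsilon)=\Omega(dm\log(1/\epsilon))$ for $\epsilon\le(b_d/m)^2$, with an absolute implied constant.*

*Proof* Conditions 1 and 2 are immediate. For condition 3, choose the site $(i,k)$ where $|\theta_{ik}-\theta'_{ik}|$ takes its largest value $\Delta\ge1$. The partial derivatives of $\ell_i-\ell'_i$ are at most $2\eta\Delta$ in absolute value. Hence, when $t=\|p-p_k\|_1<1/3$,

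$$|\ell_i(p)-\ell_i'(p)|\ge\eta\Delta(1-2t)>2\eta(1/3-t).$$

The two hidden sets are therefore disjoint. All relative volumes are at least $b_d/(mR)$ for some $b_d>0$. Take $R=\lfloor\epsilon^{-1/2}\rfloor$. □

*Example 2 (many vertices)* Let $k=\lceil d/2\rceil$ and $m\ge2k+1$. Choose integers $l_1,\dots,l_k\ge1$, as equal as possible, with $\sum(l_t+1)=m-1$. Use coordinates $y_t\in[0,l_t]$ for $t\le k$ and $|z_t|\le m^2+1$ for $t<k$, and put $z_k=0$. The base partition is defined by

$$a_{t,j}=2jy_t-j^2-z_t,\qquad0\le j\le l_t.$$

A site is a tuple $(j_1,\dots,j_k)$ with $0\le j_t<l_t$. At this site, add the average of the $2k$ functions $a_{t,j_t},a_{t,j_t+1}$, increased by $1/(4k)$.

**Claim** *For fixed $d$ and a suitable $c_d$, we have $Q(\mathcal F_{\rm lin},\epsilon)=\Omega(m^{\lceil d/2\rceil})$ whenever $\epsilon\le m^{-c_d}$.*

*Proof* At the point $y_t=j_t+1/2$, $z_t=j_t^2+j_t-j_k^2-j_k$, these $2k$ functions tie for the maximum. The hidden set therefore contains a ball of radius $\Omega(1/m)$.

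On the hidden set the $2k$ functions differ by less than $1/2$, so $|y_t-j_t-1/2|<1/4$ for all $t$. Different sites thus have disjoint hidden sets.

The value $(t,j)$ keeps a box of constant volume with $|y_t-j|<1/4$. For $t<k$, take $z_t<-m^2$ and the other $z$-coordinates positive. For $t=k$, take all $z$-coordinates above $m^2$. All relative volumes are therefore at least $m^{-c_d}$. Apply Lemma 7 with $R=1$ and $n=\prod l_t$. □

*Example 3 (ribbons across slabs)* Let $d\ge3$ and $m\ge6$. Put $l=\lfloor(m-2)/4\rfloor$ and $k=m-2-2l$, and use the box

$$(x,y,z)\in[0,k]\times[0,l+1]\times[-1,m^2].$$

We let $l$ thin cells cross $k$ slabs, with a free parameter at each crossing. The crossing pattern resembles the quadratic-size weighted Voronoi diagram of Aurenhammer and Edelsbrunner (1984).

Let $\psi$ interpolate $y^2$ linearly between the integers. The region $z<\psi(y)$ splits into $l+1$ convex strips, each of which gets its own value. Let $B$ be the remaining region, which is convex.

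For $1\le j\le l$, put $g_j=z-2jy+j^2$. On $B$ we have $g_j\ge|y-j|$. Where $|y-j|\le1$, this inequality defines $B$.

Let $\phi_j$ be linear between consecutive integers, with

$$\phi_j(i)=\frac14-\frac{i^2}{8k^2}+\frac{\theta_{ij}}{16k^2R}\quad(0\le i\le k),\qquad\theta_{0j}=0.$$

Its second differences are negative, so it is concave. Its values lie in $[1/8,1/3]$, and its slopes lie in $[-1,1]$.

The *ribbons* $B\cap\{g_j<\phi_j(x)\}$ are convex and disjoint. Cut the rest of $B$ at the integer values of $x$ into *slabs* $A_1,\dots,A_k$, assigning $x=i$ to $A_i$ and $x=0$ to $A_1$. Each slab is convex, since every $\phi_j$ is affine on $[i-1,i]$. This defines $f_\theta$, with $2l+1+k=m-1$ values.

**Claim** *There is an absolute constant $c$ such that $Q(\mathcal F_{\rm cvx},\epsilon)=\Omega(m^2\log(1/\epsilon))$ for $\epsilon\le m^{-c}$, with an absolute implied constant.*

*Proof* The sites are the $kl=\Omega(m^2)$ pairs $(i,j)$ with $1\le i\le k$ and $1\le j\le l$. On $A_i$, the functions

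$$u_1=i-x,\qquad u_2=g_j-\phi_j(x),\qquad u_3=g_j-(y-j)$$

are affine and nonnegative. Let $\eta=1/(40k^2R)$, and hide the value $m$ on

$$H_{\theta,(i,j)}=A_i\cap\{u_1+u_2+u_3\le\eta\}.$$

Both parts of $A_i$ are convex.

On the simplex $\{u_1,u_2,u_3\ge0,\ \sum u_t\le\eta\}$ we have $|x-i|\le\eta$ and

$$|y-j-\phi_j(i)|=|u_2-u_3+\phi_j(x)-\phi_j(i)|\le\eta.\tag{4}$$

In particular $0<y-j<1/2$. The simplex therefore lies in $B$ and avoids all the ribbons, so it equals the hidden set. The change of coordinates has determinant $\pm1$, so its volume is $\eta^3/6$. Every other value occupies volume at least $1/64$. All relative volumes are thus $\Omega(m^{-10}R^{-3})$.

A point of $B$ can belong only to its own slab or to one particular ribbon, which gives condition 1. The bounds on $x$ and $y$ give condition 2. Distinct values of $\phi_j(i)$ differ by more than $2\eta$, so (4) gives condition 3. Take $R=\lfloor\epsilon^{-1/6}\rfloor$. □

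For the small values of $m$ excluded from Examples 2 and 3, Example 1 already gives the required order. Combining the three claims with Theorem 3 yields our main result.

**Theorem 4** *For every $d$ there is $c_d$ such that, for all $m\ge3$ and $\epsilon\le m^{-c_d}$,*

$$Q(\mathcal F_{\rm cvx},\epsilon)=\begin{cases}\Theta\big(m\log\frac1\epsilon\big),&d\le2,\\[2pt]\Theta\big(m^2\log\frac1\epsilon+m^{\lceil d/2\rceil}\big),&d\ge3,\end{cases}$$

$$Q(\mathcal F_{\rm lin},\epsilon)=\Theta\big(m\log\tfrac1\epsilon+m^{\lceil d/2\rceil}\big),$$

*with constants depending only on $d$. Moreover, for all $m,d\ge3$ there is $\epsilon_0(m,d)>0$ such that, for $\epsilon\le\epsilon_0(m,d)$,*

$$Q(\mathcal F_{\rm cvx},\epsilon)=\Theta\big((m^2+dm)\log\tfrac1\epsilon\big),\qquad Q(\mathcal F_{\rm lin},\epsilon)=\Theta\big(dm\log\tfrac1\epsilon\big),$$

*with absolute constants.*

## 7 Conclusion and open problems

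For convex outputs under the uniform distribution, the cost of identification has two parts. Each free parameter must be located accurately, and each vertex must be inspected once. In the ranges of Theorem 4, finding one example of each value costs as much in the worst case, up to constants, as our algorithm spends to learn the whole partition.

Two questions remain. First, our lower bounds require $\epsilon\le m^{-c_d}$. For $\epsilon$ near $1/m$ blind sampling is already cheap, and we do not know the rate between these regimes. Second, voting uses an exponentially large pool of experts. It would be useful to attain the coefficient $m^2+dm$ with a small amount of computation per sample.

## Appendix: Displacing the walls: analysis

We prove Lemma 6. For multiclass linear functions with fixed slopes, the cell masses are known to determine the partition (Aurenhammer et al. 1998). The argument below is an infinitesimal analogue for arbitrary convex partitions.

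Rescaling the $h_w$ does not change $\dim\Lambda$, so assume their gradients have unit length. Choose a closed cube $K$ in the interior of $\mathcal X$ whose interior meets every wall and every cell. Let $\mu$ have density $e^{-|x|^2}$ on $K$. For $s\in\Lambda$, with $s_{ji}=-s_{ij}$, put

$$C_i(t)=\{x\in K:\ h_{ij}(x)+ts_{ij}\ge0\text{ for all walls of }C_i\},\qquad\mu_i(t)=\mu(C_i(t)).$$

**The displaced cells almost tile** Suppose the functions $h_w$, $w\in A$, span a space of dimension at most two that contains no nonzero constant. Their dependencies are generated by short relations, and their gradients have the same dependencies. Hence some vector $\xi_A$ satisfies $\nabla h_w\cdot\xi_A=s_w$ for all $w\in A$. Fix these finitely many vectors, and let $b$ exceed every $|\xi_A|$ and every $|s_w|$.

For $x\in K$, let $A=\{w:|h_w(x)|\le b|t|\}$. For small $t$, the span of these functions contains no nonzero constant. If its dimension is at least three, then $x$ lies in three slabs of width $O(|t|)$ with independent normals. Such points have total volume $O(|t|^3)$.

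For any other $x$, the numbers $h_w(x)+ts_w$ and $h_w(x+t\xi_A)$ are equal for $w\in A$, and have the same sign for $w\notin A$. By (1), $x\in C_i(t)$ exactly when $x+t\xi_A\in C_i$. Almost every such $x$ thus lies in exactly one displaced cell. Therefore

$$\sum_i\mu_i(t)=\mu(K)+O(|t|^3).\tag{5}$$

**First variation** Coplanar walls of one cell move together, by the two-term relations. For continuous $\varphi$ we therefore have

$$\frac{d}{dt}\Big|_{t=0}\int_{C_i(t)}\varphi\,d\mu=\sum_js_{ij}\int_{C_i\cap C_j\cap K}\varphi(x)e^{-|x|^2}\,d\sigma(x),\tag{6}$$

where $\sigma$ is surface measure. In particular, $s\mapsto(\mu_i'(0))_i$ is a linear map into a space of dimension at most $m$. It suffices to show that it is injective.

Suppose that all $\mu_i'(0)$ vanish, and put

$$q_i(t)=\log\mu_i(t)+\log\mu_i(-t)-2\log\mu_i(0).$$

Since $\mu_i(t)-\mu_i(0)=o(t)$, expanding the logarithms and using (5) gives

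$$\sum_i\mu_i(0)q_i(t)=o(t^2).\tag{7}$$

**Strict concavity** We use an argument of Maurey (1991). Let $\varphi$ be 1-Lipschitz, and let $\Delta$ be its $\mu$-average on $C_i(t)$ minus its $\mu$-average on $C_i(-t)$. Define

$$a(x)=\mathbf 1_{C_i(t)}(x)\,e^{-|x|^2+\Delta\varphi(x)},\qquad\bar a(y)=\mathbf 1_{C_i(-t)}(y)\,e^{-|y|^2-\Delta\varphi(y)}.$$

When both are nonzero, the midpoint $z=(x+y)/2$ lies in $C_i(0)$, and

$$\sqrt{a(x)\bar a(y)}\le e^{-|z|^2-|x-y|^2/4+|\Delta||x-y|/2}\le e^{\Delta^2/4}e^{-|z|^2}.$$

The Prékopa–Leindler inequality gives $\int a\int\bar a\le e^{\Delta^2/2}\mu_i(0)^2$. Jensen's inequality gives $\int a\int\bar a\ge e^{\Delta^2}\mu_i(t)\mu_i(-t)$. Hence

$$q_i(t)\le-\Delta^2/2\le0.$$

If some $s_{ij}\ne0$, choose $\varphi$ to be a small nonnegative bump at a relative interior point of that wall, inside $K$. By (6) and $\mu_i'(0)=0$, we get $|\Delta|\ge c|t|$ for small $t$ and some $c>0$. One term of (7) is then at most a negative multiple of $t^2$, and the others are nonpositive. This contradicts (7), so $s=0$. □
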